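# Point Identification of LATE When the Second Instrument Is Unobserved

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the local average treatment effect (LATE) can be point identified from a single instrument that violates the exclusion restriction. Wang (2023) removes the direct effects of such an instrument with the help of a second one. I show that a second instrument need not be observed. It is enough that the treatment decision contains an independent smooth shock, such as a normal shock with arbitrarily small unknown variance. The observed instrument must vary continuously, but its propensity scores may lie in an arbitrarily short interval. It may shift the location and scale of both potential outcomes by arbitrary unknown functions. The selection index and the joint distribution of the other unobservables are nonparametric. The required smoothness has a sharp threshold. If the characteristic function of the shock decays like $\exp(-c|\xi|^{\alpha})$, identification holds for $\alpha\ge 3/2$ and can fail for every $\alpha<3/2$. In particular, probit shocks suffice and logit shocks do not.

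## 1 Introduction

An instrument identifies LATE when it satisfies exclusion, monotonicity and independence (Imbens and Angrist, 1994). Randomization secures independence, and a price or subsidy is usually monotone. Exclusion is harder to defend. A larger food stamp benefit, for instance, raises participation and also changes the health of those who would participate anyway. Outcomes then vary with the benefit for two reasons: the composition of participants changes, and the benefit acts on them directly.

Wang (2023) separates the two with a second observed variable, which shifts the shares of the compliance types and is unrelated to potential outcomes within each type. That paper ends by asking what can be learned when the available instruments all violate exclusion.

This paper gives an answer that uses one observed instrument. Many treatment decisions depend in part on circumstances unrelated to outcomes, such as the queue at the benefit office or a passing dislike of the delivery method. These would be valid instruments if they were recorded. I show that their presence alone can identify the direct effects of the observed instrument, and hence LATE, the marginal treatment effect and the average treatment effect. The researcher needs to know neither the distribution of the shock nor its size. The result has no rank condition and no exceptional parameter values.

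The result also bears on the selection model of Heckman (1979). Identification of that model without an excluded variable is usually attributed to linearity and joint normality. Theorem 1 removes linearity from both equations. Of joint normality it keeps only an arbitrarily small independent normal component in the selection error.

Smoothness of the shock is essential. Theorem 2 shows that the exponent $3/2$ cannot be lowered and that logistic shocks fail. It also shows that finitely many instrument values are not enough.

### 1.1 Related Literature

One group of papers repairs a failure of exclusion with other observed variables. Besides Wang (2023), it includes Jiang, Ding and Geng (2016), who use multiple trials, Kolesár et al. (2015), who use many instruments, and Bruneel-Zupanc and Beyhum (2024), who use an excluded but endogenous variable. My assumptions and Wang's are not nested. Wang allows a binary instrument and restricts only mean direct effects. I need a richer instrument and restrict the form of direct effects, but use no second variable.

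A second group works without an excluded variable. Flores and Flores-Lagunes (2013) and Honoré and Hu (2020) obtain bounds. Escanciano, Jacho-Chávez and Lewbel (2016), Pan et al. (2026) and Kim and Lee (2026) obtain point identification by contrasting a linear outcome index with a nonlinear propensity score. D'Haultfœuille, Hoderlein and Sasaki (2024) use local irrelevance of the instrument, and Liu et al. (2026) use a multiplicative treatment model. The closest outcome model is that of D'Haultfœuille and Maurel (2013). They identify nonparametric location and scale functions when selection becomes independent of covariates at very large outcomes. I impose no such tail condition, and the outcome may be bounded.

The idea of a latent instrument appears for linear models in Ebbes et al. (2005), and Lewbel, Schennach and Zhang (2024) identify a linear triangular system from independent error components. Arellano and Bonhomme (2017) use analyticity to extrapolate in a selection model with an excluded variable. My proof borrows the shift invariance of the bispectrum from signal processing (Yellott and Iverson, 1992). Lemma 2 is a variant of the common right factor theorem of Eremenko and Rubel (1996).

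Section 2 sets out the model and Section 3 states the identification results. Section 4 gives an estimator. Section 5 allows heterogeneous direct effects and defiers. Section 6 concludes, and the proofs are in the Appendix.

## 2 Heterogeneous Treatment Effects Model

The researcher observes an outcome $Y$, a treatment $D\in\{0,1\}$ and an instrument $Z$ with values in an arbitrary measurable space. Write $D_z$ and $Y_{d,z}$ for potential treatments and outcomes, so that $D=D_Z$ and $Y=Y_{D,Z}$. The propensity score is $q(z)=\Pr(D=1\mid Z=z)$. Covariates can be conditioned on throughout.

**Assumption 1 (Instrument $Z$).**

1. *Direct effects:* $Y_{d,z}=\rho_d(z)+U_d$, where $\rho_d$ is an unknown measurable function and $E|U_d|<\infty$.
2. *Monotonicity:* $D_z=1\{T\le g(z)\}$, where $g$ is an unknown measurable real function.
3. *Independence:* $Z$ is independent of $(U_0,U_1,T)$.
4. *Relevance:* the support of $q(Z)$ has an accumulation point in $(0,1)$.

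Part 1 is a nonparametric version of the leading example in Wang (2023). Part 2 is the threshold form of monotonicity (Vytlacil, 2002). The gain $U_1-U_0$ is heterogeneous and may depend on $T$. Part 4 holds whenever $q(Z)$ has a continuous component.

For $q(z_0)<q(z_1)$, the compliers are $\mathrm{CP}=\{D_{z_0}=0,\ D_{z_1}=1\}$. Their average treatment effect, with the instrument held at $z$, is
$$\mathrm{LATE}(z)=E[Y_{1,z}-Y_{0,z}\mid \mathrm{CP}]=\rho_1(z)-\rho_0(z)+E[U_1-U_0\mid\mathrm{CP}].\tag{1}$$
Let $R=F_T(T)$ be the rank of $T$. The marginal treatment effect of Heckman and Vytlacil (2005) is $E[Y_{1,z}-Y_{0,z}\mid R]$.

A *structure* consists of $(g,\rho_0,\rho_1)$ and the law of the unobservables. A quantity is point identified if any two admissible structures with the same law of $(Y,D,Z)$ give it the same value. Instrument values are understood to range over a set of probability one.

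Conditional means show the difficulty:
$$E[Y\mid D=1,Z=z]=\rho_1(z)+E[U_1\mid T\le g(z)].$$
Both terms are unknown functions of $z$. Theorem 2 implies that under Assumption 1 alone, even the full distribution of the data need not separate them.

## 3 Identifying LATE with One Invalid Instrument

The second instrument is a part of $T$.

**Assumption 2 (Unobserved instrument $W$).** $T=V+W$, where:

1. *Independence:* $W$ is independent of $(U_0,U_1,V)$.
2. *Smoothness:* $W$ has a continuous positive density, and $|Ee^{i\xi W}|\le C\exp(-c|\xi|^{3/2})$ for some $c,C>0$.

The law of $(U_0,U_1,V)$ is unrestricted, and the law of $W$ is unknown. Any nondegenerate normal $W$ qualifies. The assumption therefore holds when $(U_0,U_1,T)$ is a finite mixture of nonsingular normal laws. It also holds in factor models with a normal idiosyncratic error in the choice equation, such as that of Aakvik, Heckman and Vytlacil (2005), whatever the distribution of the factors.

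**Theorem 1.** *Under Assumptions 1–2, the direct effects $\rho_d(z)-\rho_d(z')$ and the joint law of $(Y_{d,z},R)$ are point identified for $d=0,1$. In particular, $\mathrm{LATE}(z)$, the marginal treatment effect at almost every rank, and $E[Y_{1,z}-Y_{0,z}]$ are point identified.*

The conclusions for $d=1$ use only the law of $(YD,D,Z)$. They therefore apply to sample selection, where $Y$ is missing when $D=0$.

To see the idea, let $F$ be the distribution function of $W$. Then
$$E[e^{itY}D\mid Z=z]=e^{it\rho_1(z)}A_t(g(z)),\qquad A_t(x)=E[e^{itU_1}F(x-V)].\tag{2}$$
Assumption 2 makes $A_t$ an entire function of $x$ of finite order. The direct effect cancels from the product $A_sA_tA_{-s-t}$. If $g$ were known, these products would reveal the complex zeros of $A_t$. An entire function of finite order with a nonzero limit at $+\infty$ is determined by its zeros up to a constant. Equation (2) would then give $\rho_1$ up to a constant.

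The main work is that $g$ is unknown. Two structures may use indices related by a nonlinear map that has no entire extension. The proof shows that no such map can conceal a direct effect. For rougher shocks, a map built from a cubic polynomial can conceal one, and this is the source of the exponent $3/2$.

**Theorem 2.** *Maintain parts 1–3 of Assumption 1 and part 1 of Assumption 2. In each of the following cases, there are structures with the same law of $W$, the same law of $(Y,D,Z)$, and different $\mathrm{LATE}$.*

1. *$W$ is symmetric stable with any given index $\alpha\in(1,3/2)$, and $q(Z)$ has support $[0,1]$.*
2. *$W$ is logistic, $g$ is known, and $q(Z)$ has support $[0,1]$.*
3. *$W$ is standard normal, $g$ is known, and $Z$ takes any given finite number $J\ge2$ of values.*

A symmetric stable law has characteristic function $e^{-\sigma|\xi|^\alpha}$. Theorem 1 is thus true with an exponent $\alpha$ in Assumption 2 if and only if $\alpha\ge3/2$.

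## 4 Estimation

Let $(Y_i,D_i,Z_i)_{i=1}^N$ be an i.i.d. sample. I treat a normal shock and normalize its variance to one. Let $\nu$ be the law of $(U_0,U_1,V)$, and write $\theta=(g,\rho_0,\rho_1,\nu)$.

**Assumption 3.** $W$ is standard normal, and $Z$ has compact Euclidean support $\mathcal Z$. The true parameter belongs to the set $\Theta$ on which $(g,\rho_0,\rho_1)$ lies in a given compact subset of $C(\mathcal Z)^3$ and $\int(u_0^2+u_1^2+v^2)\,d\nu$ is at most a given constant.

With $\Phi$ and $\phi$ the standard normal distribution function and density, put
$$a_d(t,z;\theta)=e^{it\rho_d(z)}\int e^{itu_d}\,\Phi\big((2d-1)(g(z)-v)\big)\,d\nu,$$
$$L_N(\theta)=\frac1N\sum_{j=1}^N\sum_{d=0}^1\int\big|1\{D_j=d\}e^{itY_j}-a_d(t,Z_j;\theta)\big|^2\phi(t)\,dt.$$
Let $\hat\theta$ minimize $L_N$ over $\Theta$ up to $o(1)$. With $\hat\omega(v)=\Phi(\hat g(z_1)-v)-\Phi(\hat g(z_0)-v)$, define
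$$\widehat{\mathrm{LATE}}(z)=\hat\rho_1(z)-\hat\rho_0(z)+\frac{\int(u_1-u_0)\,\hat\omega(v)\,d\hat\nu}{\int\hat\omega(v)\,d\hat\nu}.$$

**Proposition 1.** *Under Assumptions 1–3, $\widehat{\mathrm{LATE}}(z)\to\mathrm{LATE}(z)$ almost surely for all $z,z_0,z_1\in\mathcal Z$ with $q(z_0)<q(z_1)$.*

I do not establish a rate of convergence. Appendix A.3 shows that no estimator is uniformly consistent under Assumptions 1–2 alone, because the smooth shock may be arbitrarily small.

## 5 Extensions

Wang (2023) obtains bounds when direct effects differ across compliance types. The next result gives point identification for direct effects of the form
$$Y_{d,z}=\rho_d(z)+\sigma_d(z)U_d,\qquad \sigma_d(z)>0.\tag{3}$$
Here $Y_{d,z}-Y_{d,z'}$ depends on $U_d$, so its mean can differ among always takers, never takers and compliers.

**Proposition 2.** *Replace part 1 of Assumption 1 by (3), with $\rho_d,\sigma_d$ unknown and measurable, $U_d$ nondegenerate, and $Ee^{c|U_d|}<\infty$ for some $c>0$. Under the rest of Assumptions 1–2, the joint law of $(Y_{d,z},R)$ is point identified. So are $\mathrm{LATE}(z)$ and the mean direct effects of every compliance type.*

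When the index is linear, the observed instrument may violate monotonicity as well as exclusion.

**Proposition 3.** *Let $Z$ be real, with a finite accumulation point in its support. Let $D_z=1\{V+W\le Bz\}$, where $B$ is a bounded random coefficient with $\Pr(B=0)=0$. Suppose that $Z$, $W$ and $(U_0,U_1,V,B)$ are mutually independent. Maintain part 1 of Assumption 1 and part 2 of Assumption 2. Then the direct effects and the joint law of $(Y_{d,z},\operatorname{sign}B)$ are point identified. In particular, so is $E[Y_{1,z}-Y_{0,z}]$.*

## 6 Conclusion

A smooth unobserved shock to the treatment decision can take the place of an observed second instrument. It identifies nonparametric location and scale direct effects, and with them LATE, even when the selection index is unknown. The smoothness threshold is exactly $3/2$. A researcher who drops exclusion therefore makes a substantive assumption when choosing a probit shock over a logit shock.

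Two questions remain open. One is the optimal rate of estimation when the size of the shock is bounded below. The other is whether the variance of the shock can also be an unknown function of the instrument.

## A Appendix

Positive constants $c,C$ may change from line to line. I write $\operatorname{ord}_aG$ for the order of vanishing of $G$ at $a$, and $\deg_ak=\operatorname{ord}_a(k-k(a))$. Besides the uniformization theorem, I use four classical results (Boas, 1954; Pólya, 1926).

- **Hadamard.** Two entire functions of finite order with the same zeros and multiplicities have ratio $e^{\ell}$ for a polynomial $\ell$. If $G\not\equiv0$ is entire of order less than an integer $n$, then
$$(G'/G)^{(n-1)}(x)=(-1)^{n-1}(n-1)!\sum_a\frac{\operatorname{ord}_aG}{(x-a)^n},\tag{4}$$
with absolute convergence off the zeros.
- **Pólya.** If $P,k$ are nonconstant entire functions, $k$ is transcendental and $P\circ k$ has finite order, then $k$ has finite order and $P$ has order zero.
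- **Wiman.** A nonconstant entire function of order less than $1/2$ is unbounded on every unbounded connected set.
- **Phragmén–Lindelöf.** Let an entire function of order at most 3 be bounded by $M$ on the sides of a sector. If the opening is less than $\pi/3$, or the function is bounded in the sector, then it is bounded by $M$ there.

Also, if $\ell$ is a nonconstant polynomial, $e^{\ell}$ has no finite nonzero limit along a real half-line.

### A.1 Proof of Theorem 1

It suffices to treat $d=1$, since changing the signs of $g,V,W$ exchanges the two treatments. Drop the subscript $d$.

**Lemma 1.** *Let $S$ be an integrable complex function of $(U,V)$. Then $x\mapsto E[S\,F(x-V)]$ extends to an entire function bounded by $C\exp(C|\operatorname{Im}x|^3)$. It tends to $ES$ as $\operatorname{Re}x\to+\infty$ and to $0$ as $\operatorname{Re}x\to-\infty$, uniformly on horizontal strips.*

*Proof.* By Young's inequality, $|\xi b|\le(c/2)|\xi|^{3/2}+C|b|^3$. Hence
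$$F'(a+ib)=\frac1{2\pi}\int e^{-i\xi a}e^{\xi b}\,Ee^{i\xi W}d\xi$$
is entire and bounded by $Ce^{C|b|^3}$. By the Riemann–Lebesgue lemma, it tends to zero as $|a|\to\infty$, uniformly for bounded $b$. Integrating vertically from the real axis gives the bound and limits for $F$. Morera's theorem and dominated convergence transfer them to the expectation. ∎

Take two observationally equivalent structures, and mark the second with tildes. Let $\mathcal Z_0$ be a set of probability one on which their conditional laws of $(YD,D)$ agree. Put $p=A_0=F_T$. Since $p'>0$ on $\mathbb R$, the map $\psi=\tilde p^{-1}\circ p$ is an increasing real analytic bijection of $\mathbb R$.

On $\mathcal Z_0$ we have $\tilde g=\psi\circ g$, and (2) gives
$$e^{it\rho(z)}A_t(g(z))=e^{it\tilde\rho(z)}\tilde A_t(\psi(g(z))).\tag{5}$$
By relevance, $g(\mathcal Z_0)$ has a finite accumulation point. Real analytic functions that agree on this set therefore agree on $\mathbb R$.

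**Lemma 2.** *Let $J=(J_i)_{i\in I}$ and $\tilde J=(\tilde J_i)_{i\in I}$ be families of meromorphic functions on $\mathbb C$, with $J_0=p$, $\tilde J_0=\tilde p$ and $J=\tilde J\circ\psi$ on $\mathbb R$. There are nonconstant entire functions $k,\tilde k$ and meromorphic functions $H_i$, with $P=H_0$ entire, such that*
$$J_i=H_i\circ k,\qquad\tilde J_i=H_i\circ\tilde k,\qquad k=\tilde k\circ\psi\ \text{ on }\mathbb R.$$

*Proof.* Call $\gamma=(\gamma_i)_{i\in I}$ an *element* if its components are meromorphic on a common disc, $\gamma_0$ is holomorphic and nonconstant, and $\gamma$ is injective. Write $(\gamma,\tau)\sim(\gamma^*,\tau^*)$ if $\gamma=\gamma^*\circ\vartheta$ near $\tau$, for a local biholomorphism $\vartheta$ sending $\tau$ to $\tau^*$.

*Claim.* If $\gamma(\tau_j)=\gamma^*(\tau^*_j)$, with $\tau_j\to\tau$, $\tau_j\neq\tau$ and $\tau_j^*\to\tau^*$, then $(\gamma,\tau)\sim(\gamma^*,\tau^*)$.

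To prove it, choose coordinates in which $\tau=\tau^*=0$, $\gamma_0(\zeta)=b+\zeta^n$ and $\gamma_0^*(\zeta)=b+\zeta^{m}$. Write $\tau_j=s_j^{m}$. Along a subsequence, $\tau_j^*=\omega s_j^n$ for a fixed $m$th root of unity $\omega$. The identity theorem gives $\gamma(s^{m})=\gamma^*(\omega s^n)$ on a disc. Both elements are injective, so $m=n$. The claim follows.

Let $X$ be the set of equivalence classes. The maps $\tau\mapsto[\gamma,\tau]$ are charts with holomorphic transitions, and the claim shows that $X$ is Hausdorff. The functions $[\gamma,\tau]\mapsto\gamma_i(\tau)$ are meromorphic on $X$.

Near any $a\in\mathbb C$, choose a coordinate $\zeta$ with $p=p(a)+\zeta^n$. The $n$th roots of unity $\omega$ for which $J(\omega\zeta)\equiv J(\zeta)$ form a group, of order $m$ say. Then $J=\gamma(\zeta^m)$ for a meromorphic family $\gamma$. For each other $n$th root $\omega$, some component of $J(\omega\zeta)$ differs from that of $J(\zeta)$ throughout a punctured neighborhood of zero. Thus $\gamma$ is an element on a small disc.

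By the claim, the local maps $x\mapsto[\gamma,\zeta(x)^m]$ agree on overlaps. They define a nonconstant holomorphic map $k_0:\mathbb C\to X$. Define $\tilde k_0$ likewise. The claim also gives $k_0=\tilde k_0\circ\psi$ on $\mathbb R$.

The set $k_0(\mathbb C)\cup\tilde k_0(\mathbb C)$ is therefore a connected Riemann surface. It carries a nonconstant holomorphic function, so its universal cover is not the sphere. By Liouville's theorem the cover is not the disc. Hence the cover is $\mathbb C$. Lift $k_0,\tilde k_0$ to maps $k,\tilde k$ with $k(0)=\tilde k(\psi(0))$. Uniqueness of path lifting gives $k=\tilde k\circ\psi$ on $\mathbb R$. Let $H_i$ be the pullback of $[\gamma,\tau]\mapsto\gamma_i(\tau)$. ∎

**Lemma 3.** *The maps $k,\tilde k$ are onto $\mathbb C$. Moreover, either (a) both are affine, or (b) both are transcendental of finite order and have a common finite limit $w_+$ at $+\infty$.*

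*Proof.* Suppose that $k$ is a polynomial of degree $m\ge2$. Near infinity, $k$ is a constant times the $m$th power of a conformal map of the form $x+O(1)$. So for every $m$th root of unity $\omega$ and every $x$, there is $x^*$ with $k(x^*)=k(x)$ and $|x^*-\omega x|\le C$. In particular $p(x^*)=p(x)$.

If $m$ is even, take $\omega=-1$ and let $x\to+\infty$. Lemma 1 gives the contradiction $0=1$.

If $m$ is odd, Lemma 1 gives $|p(x)|\le C\exp(C|\operatorname{Im}\omega x|^3)$ for every $\omega$. Thus $|p|$ is bounded by some $M$ on $m$ lines, which cut the plane into sectors of opening $\pi/m\le\pi/3$. By symmetry of these bounds, it is enough to consider $0\le\arg x\le\pi/m$.

For $\eta>0$, the function $p(x)e^{i\eta x^3}$ is bounded by $M$ on both sides of this sector. It is also bounded on the ray $\arg x=\vartheta$, if $\vartheta>0$ is so small that $C\sin^3\vartheta\le\eta\sin3\vartheta$. This ray splits the sector into two of opening less than $\pi/3$. Apply Phragmén–Lindelöf to these two sectors and then to their union. The function is bounded by $M$ throughout. Letting $\eta\to0$ shows that $p$ is bounded on $\mathbb C$, a contradiction.

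Hence each of $k,\tilde k$ is affine or transcendental. If one is affine, then $P$ is bounded on a line and has positive order by Wiman's theorem. Pólya's theorem then makes the other affine too.

Otherwise both have finite order and $P$ has order zero. Since $P\circ k$ is bounded on $\mathbb R$, Wiman's theorem shows that $k(\mathbb R)$ is bounded. The limit points of $k$ at $+\infty$ form a connected subset of the discrete set $P^{-1}(1)$. So $k$ has a limit $w_+$ there. Likewise it has a limit $w_-\in P^{-1}(0)$ at $-\infty$. If $k$ omitted a value $w$, then $k=w+e^{\ell}$ for a nonconstant polynomial $\ell$. This would force $w_+=w=w_-$, which is impossible. The same argument applies to $\tilde k$, which has the same limits. ∎

**Lemma 4.** *Let $Q,\tilde Q$ be entire of finite order, with finite nonzero limits at $+\infty$. Suppose that a function $\mu$ on $\mathbb C$ satisfies*
$$\operatorname{ord}_aQ=\mu(k(a))\deg_ak,\qquad\operatorname{ord}_a\tilde Q=\mu(\tilde k(a))\deg_a\tilde k\qquad(a\in\mathbb C).$$
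*In case (b), suppose also that $\mu(w_+)=0$. Then $\tilde Q\circ\psi$ is a constant multiple of $Q$ on $\mathbb R$.*

*Proof.* In case (a), $\psi$ is affine, and $\tilde Q\circ\psi$ and $Q$ have the same zeros. Their ratio $e^\ell$ has a finite nonzero limit, so it is constant.

In case (b), the support of $\mu$ has no finite accumulation point, because $k$ is open and onto. Take an integer $n$ above the orders of $Q,\tilde Q,k,\tilde k$. Apply (4) to $Q$ and to each $k-w$, and group the zeros of $Q$ by the value of $k$. This gives
$$\Big(\frac{Q'}{Q}\Big)^{(n-1)}=\sum_w\mu(w)\Big(\frac{k'}{k-w}\Big)^{(n-1)},\tag{6}$$
with absolute convergence wherever $Q\ne0$. Since $k$ is transcendental, we can pick such a point $x$ with $k^{(n)}(x)\neq0$. As $w\to\infty$,
$$\Big(\frac{k'}{k-w}\Big)^{(n-1)}(x)=-\frac{k^{(n)}(x)}{w}+O(|w|^{-2}).$$
Therefore $\sum_{w\ne0}\mu(w)/|w|<\infty$. The function $S(\zeta)=\sum_w\mu(w)/(\zeta-w)$ is then meromorphic on $\mathbb C$ and holomorphic near $w_+$. By (6),
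$$Q'/Q=k'\cdot(S\circ k)+\ell$$
for a polynomial $\ell$.

Integrate along the real axis from a large point to $+\infty$. The integral of $Q'/Q$ converges because $Q$ has a nonzero limit. The integral of $k'\cdot(S\circ k)$ converges because $S$ has a primitive near $w_+$. Hence $\ell=0$.

In the same way, $\tilde Q'/\tilde Q=\tilde k'\cdot(S\circ\tilde k)$. Since $k=\tilde k\circ\psi$, the functions $Q$ and $\tilde Q\circ\psi$ have the same logarithmic derivative for large real $x$. They are proportional there, and so on all of $\mathbb R$. ∎

*Proof of the theorem.* Choose $t_0>0$ such that the characteristic functions of $U$ and $\tilde U$ have no zero in $[-t_0,t_0]$. For $|s|,|t|,|s+t|\le t_0$, put
$$J_{s,t}=A_sA_tA_{-s-t}.$$
By (5), $J_{s,t}=\tilde J_{s,t}\circ\psi$ on $g(\mathcal Z_0)$, and hence on $\mathbb R$. Apply Lemmas 2–3 to these functions together with $p$.

Suppose that $k(a)=\tilde k(\tilde a)$, and define
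$$\Delta(t)=\frac{\operatorname{ord}_aA_t}{\deg_ak}-\frac{\operatorname{ord}_{\tilde a}\tilde A_t}{\deg_{\tilde a}\tilde k}.$$
Both triple products factor through $H_{s,t}$, so
$$\Delta(s)+\Delta(t)+\Delta(-s-t)=0.$$
It follows in turn that $\Delta(0)=0$, that $\Delta$ is odd, and that $\Delta$ is additive on $[-t_0,t_0]$. Thus $\Delta(t)=m\Delta(t/m)$ for every positive integer $m$. The integer $(\deg_ak)(\deg_{\tilde a}\tilde k)\Delta(t)$ is then divisible by every $m$, so it is zero.

Since $k$ and $\tilde k$ are onto, this defines the function $\mu$ of Lemma 4 for $Q=A_t$ and $\tilde Q=\tilde A_t$. In case (b), if $k(a)=w_+$, then
$$J_{t,-t}(a)=H_{t,-t}(w_+)=\lim_{x\to+\infty}J_{t,-t}(x)=|Ee^{itU}|^2\ne0,$$
so $\mu(w_+)=0$.

Lemma 4 gives $\tilde A_t\circ\psi=c_tA_t$ for $|t|\le t_0$. Fix $z,z'\in\mathcal Z_0$. For $t$ near zero, $A_t$ is nonzero at $g(z)$ and $g(z')$, and (5) yields
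$$e^{it(\rho-\tilde\rho)(z)}=c_t=e^{it(\rho-\tilde\rho)(z')}.$$
So $\rho-\tilde\rho$ is constant on $\mathcal Z_0$.

Absorb this constant into $\tilde U$, which leaves the potential outcomes unchanged. Now (5) gives $A_t=\tilde A_t\circ\psi$ on $\mathbb R$ for every real $t$. Since $A_t(p^{-1}(r))=E[e^{itU}1\{R\le r\}]$, the two structures have the same law of $(U,R)$, and so of $(Y_{1,z},R)$. Finally, $\mathrm{CP}=\{q(z_0)<R\le q(z_1)\}$, which gives the remaining claims. ∎

### A.2 Proof of Theorem 2

In each example, $\rho_0=0$, and $U_0$ is standard normal and independent of everything else. By (1), it suffices to find structures with the same law of $(YD,D)$ given $Z$ whose functions $\rho_1$ differ by a nonconstant function. In parts 1 and 2, $Z$ is standard normal.

**Part 1.** Put $\beta=\alpha/(\alpha-1)>3$. Choose an integer $n$ so large that $\gamma=2n/(2n-1)$ satisfies $3\gamma\le\beta$.

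*Step 1: an entire family.* Let $K(w)=(2\pi)^{-1}\int e^{iw\xi-\xi^{2n}}d\xi$. Move the contour to $\operatorname{Im}\xi=y$, use $\operatorname{Re}(\xi+iy)^{2n}\ge\xi^{2n}/2-Cy^{2n}$, and optimize over $y$. This gives
$$|K(a+ib)|\le C\exp(-c|a|^\gamma+C|b|^\gamma).$$
So $|K(w)|\le Ce^{-c|w|^\gamma}$ on a thin closed double sector $\Sigma$ around the real axis. The integral of $K$ along any line through zero in $\Sigma$, oriented from left to right, is one.

Let $r$ be the inverse of $x\mapsto x^3+x$ on $\mathbb R$, and put $\lambda=\frac12+\frac1\pi\arctan r$. Both extend holomorphically to a neighborhood of $\Sigma$, with
$$r'=\frac1{1+3r^2},\qquad\lambda'=\frac1{\pi(1+r^2)(1+3r^2)}.$$
On $\Sigma$, the functions $\lambda$ and $r'$ are bounded, and $\lambda',\lambda'',r''$ are $O((1+|w|)^{-4/3})$. On $\mathbb R$, $\lambda'\ge c(1+|w|)^{-4/3}$.

For complex $|s|\le1$ and $0<\eta\le1$, define the entire function
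$$G_s(w)=\frac1\eta\int_{\mathbb R}K\Big(\frac{w-y}\eta\Big)\lambda(y)e^{-isr(y)}dy.$$
For $w\in\Sigma$, rotate the contour about zero until it passes through $w$. Then $N_s(w)=e^{isr(w)}G_s(w)$ and its derivative are the integrals of $K(\zeta)\Psi(w,\eta\zeta)$ and $K(\zeta)\partial_w\Psi(w,\eta\zeta)$ along the rotated line, where
$$\Psi(w,\tau)=\lambda(w-\tau)e^{is(r(w)-r(w-\tau))}.$$
The derivative bounds above give
$$|\partial_w\Psi(w,\tau)-\lambda'(w)|\le C|\tau|e^{C|\tau|}(1+|w|)^{-4/3}.$$
Consequently $N_s$ is bounded on $\Sigma$, and
$$|N_s'(w)-\lambda'(w)|\le C\eta(1+|w|)^{-4/3}.$$
By dominated convergence, $N_s$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Fix $\eta$ so small that $G_0'\ge c(1+|w|)^{-4/3}$ on $\mathbb R$. The bound on $K$ also gives $|G_s(w)|\le Ce^{C|w|^\gamma}$ on $\mathbb C$.

For $j\in\{0,1\}$, put
$$B_s(x)=e^{isx}G_s(x^3+x+j),\qquad m_s=B_s'.$$
For large $x$ in a thinner double sector, $x^3+x+j$ lies in $\Sigma$, and $x-r(x^3+x+j)$ and its derivative are $O(|x|^{-2})$. Hence $B_s$ has limits $0$ and $1$ at $-\infty$ and $+\infty$, and $|m_s(x)|\le C/(1+|x|^2)$ in that sector. Outside it, $|x|\le C|\operatorname{Im}x|$. Combining this with the global bound on $G_s$, we obtain, uniformly in $s$ and for real $a,b$,
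$$|m_s(a+ib)|\le\frac{Ce^{C|b|^\beta}}{1+a^2},\qquad m_0(a)\ge\frac c{1+a^2}.\tag{7}$$

*Step 2: removing a stable shock.* Take a smooth function $\chi$ supported in $[-1,1]$ whose integer translates sum to one. Take a smooth $\bar\chi$ supported in $[-2,2]$ and equal to one on $[-1,1]$. Its inverse Fourier transform $\kappa$ satisfies $|\kappa(a+ib)|\le Ce^{2|b|}/(1+a^2)$.

For each integer $l$, the function with Fourier transform $\bar\chi(\xi-l)\hat m_s(\xi)$ is
$$\int\kappa(x-y)e^{il(x-y)}m_s(y)\,dy.$$
Move this contour to $\operatorname{Im}y=-b\operatorname{sign}l$, with $b$ a small multiple of $|l|^{\alpha-1}$. By (7), the function is bounded on $\mathbb R$ by $Ce^{-c_1|l|^\alpha}/(1+x^2)$ for some $c_1>0$.

For small $\sigma>0$, the function $(e^{\sigma|\xi|^\alpha}-1)\chi(\xi-l)$ and its second derivative have $L^1$ norms at most $C\sigma e^{c_1|l|^\alpha/2}$. This uses $\alpha>1$. Its inverse transform is therefore bounded by $C\sigma e^{c_1|l|^\alpha/2}/(1+x^2)$.

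Convolve these two bounds and sum over $l$. The function $n_s$ with Fourier transform $e^{\sigma|\xi|^\alpha}\hat m_s(\xi)$ satisfies
$$|n_s(x)-m_s(x)|\le C\sigma/(1+x^2),$$
and it is holomorphic in $s$. Fix $\sigma$ so small that $n_0\ge c/(1+x^2)$. Let $W$ have characteristic function $e^{-\sigma|\xi|^\alpha}$. Then
$$B_s(x)=\int F(x-v)n_s(v)\,dv,\qquad\int n_s=1.$$

*Step 3: the two structures.* Let $f$ be the density proportional to the convolution of $(\sin u/u)^4$ with the indicator of $[-\pi,\pi]$. It lies between two positive multiples of $(1+u^4)^{-1}$, and its characteristic function $\varphi$ vanishes outside $[-4,4]$. Hence $f'$ is the convolution of $f$ with a Schwartz function. Iterating gives $|f^{(l)}|\le C^lf$.

Write $n_s(v)=\sum_{l\ge0}s^ln_{[l]}(v)$. Cauchy's estimates give $|n_{[l]}|\le Cn_0$. Also $n_{-s}=\overline{n_s}$ for real $s$, so $i^ln_{[l]}$ is real. For small $\varepsilon>0$, it follows that
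$$\sum_{l\ge0}(i\varepsilon)^lf^{(l)}(u)\,n_{[l]}(v)$$
is a positive probability density with finite mean in $u$. Its integral against $e^{itu}du$ is $\varphi(t)n_{\varepsilon t}(v)$, read as zero for $|t|>4$. The same $\sigma$ and $\varepsilon$ can be used for both values of $j$.

In structure $j$, give $(U_1,V)$ this density, and set $g(z)=r(z-j)$ and $\rho_1(z)=-\varepsilon r(z-j)$. Then
$$E[e^{itY}D\mid Z=z]=e^{-i\varepsilon tg(z)}\varphi(t)B_{\varepsilon t}(g(z))=\varphi(t)G_{\varepsilon t}(z),$$
which does not depend on $j$. The propensity score $G_0$ increases from $0$ to $1$. The two functions $\rho_1$ differ by $\varepsilon(r(z)-r(z-1))$, which is not constant.

**Part 2.** Let $\Lambda(x)=1/(1+e^{-x})$, $p(x)=\Lambda(x/2)$ and $f(u)=1/(\pi\cosh u)$. For $|\varepsilon|\le1$, put
$$H(u,x)=f(u-\varepsilon p(x))\,p(x).$$
On the strip $|\operatorname{Im}x|\le\pi$ we have $|p-\frac12|\le\frac12$. So $H(u,\cdot)$ is holomorphic and bounded there, and it decays exponentially at $-\infty$. Integrating $H(u,\zeta)/(1-e^{\zeta-x})$ around the strip gives
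$$H(u,x)=\int\Lambda(x-v)\,h(u,v)\,dv,\qquad h(u,v)=\frac1\pi\operatorname{Im}H(u,v+i\pi).$$

We have $p(v+i\pi)=e^{i\vartheta}\cos\vartheta$ for some $\vartheta\in(0,\pi/2)$, and its imaginary part is at most $\vartheta$. Also $|\arg\cosh(a+ib)|\le|b|$ for $|b|<\pi/2$. Thus $\arg H(u,v+i\pi)\in[0,2\vartheta]$, and $h\ge0$. Letting $x\to+\infty$ shows that $h$ is a probability density.

Give $(U_1,V)$ the density $h$, and set $g(z)=z$ and $\rho_1(z)=-\varepsilon p(z)$. Given $Z=z$, the density of $Y$ on $\{D=1\}$ is $f(y)p(z)$ for every $\varepsilon$. Since $E[U_1D_z]=\varepsilon p(z)^2$, equation (1) gives $\mathrm{LATE}(z_1)=\varepsilon p(z_0)$. Even its sign is not identified.

**Part 3.** Let $Z$ take distinct real values $x_1,\dots,x_J$. Let $g(z)=z$, let $V$ be standard normal, and put $p_j=E\Phi(x_j-V)$. The functions $1,\Phi(x_1-v),\dots,\Phi(x_J-v)$ are bounded and linearly independent. Their span therefore contains functions $b_j$ with
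$$Eb_j(V)=0,\qquad E[b_j(V)\Phi(x_l-V)]=1\{j=l\}.$$
With $f$ as in part 2, let the density of $U_1$ given $V=v$ be
$$f(u)+\sum_jp_j\big(f(u-\varepsilon p_j)-f(u)\big)b_j(v).$$
It is positive for small $|\varepsilon|$, because $|f'|\le f$. Set $\rho_1(x_j)=-\varepsilon p_j$. Given $Z=x_j$, the density of $Y$ on $\{D=1\}$ is $f(y)p_j$ for all such $\varepsilon$. ∎

### A.3 Asymptotic Properties of $\widehat{\mathrm{LATE}}$

*Proof of Proposition 1.* With the weak topology on $\nu$, the set $\Theta$ is compact and metrizable. The functions $a_d$ are jointly continuous and bounded by one. By the uniform law of large numbers, $L_N$ converges uniformly and almost surely to its continuous mean $L$. If $\theta_0$ is the true parameter, then
$$L(\theta)-L(\theta_0)=\sum_dE\int|a_d(t,Z;\theta)-a_d(t,Z;\theta_0)|^2\phi(t)\,dt.$$
Every limit point of $\hat\theta$ thus generates the true conditional law of $(Y,D)$. By continuity, it does so at every $z\in\mathcal Z$. The proof of Theorem 1, with $\mathcal Z_0=\mathcal Z$, shows that it has the true LATE.

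At such a point, the denominator in the formula for LATE equals $q(z_1)-q(z_0)>0$. The numerator is continuous by uniform integrability. Hence the estimator converges. ∎

To see that uniform consistency fails under Assumptions 1–2 alone, take the structures with $\varepsilon=\pm1$ in part 2 of Appendix A.2. Add an independent $N(0,\sigma^2)$ variable to $T$. Both then satisfy Assumptions 1–2. As $\sigma\to0$, the probability that $D$ changes tends to zero, so the two observed laws approach each other in total variation. Their values of $\mathrm{LATE}(z_1)$ approach $\pm p(z_0)$.

### A.4 Proof of Proposition 2

Again take $d=1$ and two observationally equivalent structures, with $p$ and $\psi$ as before. The function
$$M(t,x)=E[e^{tU}F(x-V)]$$
is holomorphic for $|\operatorname{Re}t|<c$ and $x\in\mathbb C$. Let $\kappa_j(x)$ be the $j$th derivative of $\log M(t,x)$ at $t=0$. By Lemma 1, $p^j\kappa_j$ is entire of finite order. For real $x$, the $\kappa_j(x)$ are the cumulants of $U$ given $T\le x$, and $\kappa_2(x)>0$.

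Observational equivalence gives
$$\sigma(z)^j\kappa_j(g(z))=\tilde\sigma(z)^j\tilde\kappa_j(\psi(g(z))),\qquad j\ge2.\tag{8}$$
Lemmas 2–3 therefore apply to $p$ and the functions
$$J_{jl}=\kappa_j\kappa_l/\kappa_2^{(j+l)/2},\qquad j,l\ge2,\quad j+l\text{ even}.$$
I verify the hypotheses of Lemma 4 for $Q=p^2\kappa_2$, whose limit is $\operatorname{Var}U>0$.

*Step 1: a consequence of nondegeneracy.* Let $u$ be a nonconstant holomorphic germ at zero, and let $b\in\mathbb C$. Then the Taylor coefficients of $M(t,u(\tau))$ in $\tau$ cannot all be polynomials in $t$ times $e^{bt}$.

Indeed, each coefficient is the expectation of $e^{tU}$ times a bounded function of $V$. It is thus bounded for imaginary $t$, which forces the polynomial to be constant. We would get $M(t,x)=e^{bt}p(x)$ on an open set of $x$, and hence for all $x$. Letting $x\to+\infty$ would make $U$ degenerate. The same holds for $\tilde M$.

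*Step 2: orders of vanishing.* Suppose that $k(a)=\tilde k(\tilde a)=w$, with local degrees $m,\tilde m$. Choose holomorphic germs $u,\tilde u$ sending zero to $a,\tilde a$, such that
$$k(u(\tau))=\tilde k(\tilde u(\tau))=w+\tau^{2m\tilde m}.$$
Their local degrees are $2\tilde m$ and $2m$. Hence $\tilde\kappa_2(\tilde u)/\kappa_2(u)$ has even order and equals $s^2$ for a meromorphic germ $s$.

We have $p(u)=\tilde p(\tilde u)$ and $J_{jl}(u)=\tilde J_{jl}(\tilde u)$. These identities give $\tilde\kappa_j(\tilde u)=s^j\kappa_j(u)$ for even $j$. After a choice of the sign of $s$, they give it for all odd $j\ge3$ too. Put $b=\tilde\kappa_1(\tilde u)-s\kappa_1(u)$. For small $\tau\ne0$ and $t$ near zero,
$$\tilde M(t,\tilde u(\tau))=e^{tb(\tau)}M(s(\tau)t,u(\tau)).\tag{9}$$

Suppose that $s(0)=0$. Then (9) extends to a fixed disc of values of $t$. For a fixed small $t\ne0$, the last factor is holomorphic at $\tau=0$ and not identically zero. So $e^{tb}$ is meromorphic there, and $b$ has no pole. Every Taylor coefficient of the right side of (9) is now a polynomial in $t$ times $e^{tb(0)}$. This contradicts Step 1.

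By symmetry, $s$ has no pole at zero either. Thus $Q(u)$ and $\tilde Q(\tilde u)$ vanish to the same order, that is, $\operatorname{ord}_aQ/m=\operatorname{ord}_{\tilde a}\tilde Q/\tilde m$. This defines $\mu$.

*Step 3: the value $w_+$.* In case (b), let $k(a)=w_+$. Then $p(a)=1$, and $J_{jj}(a)=\lim_{x\to+\infty}J_{jj}(x)$ is finite. If $\kappa_2(a)=0$, it follows that $\operatorname{ord}_a\kappa_j\ge j/2$ for all $j\ge2$. Since $M=p\exp(\sum_j\kappa_jt^j/j!)$ near $(0,a)$, every Taylor coefficient of $M(t,a+\tau)$ would be a polynomial times $e^{t\kappa_1(a)}$. This contradicts Step 1. Hence $\mu(w_+)=0$.

Lemma 4 and (8) show that $\sigma/\tilde\sigma$ is constant on $\mathcal Z_0$. Rescale $\tilde U$ so that $\tilde\sigma=\sigma$. Theorem 1 now applies to the outcome $Y/\sigma(Z)$ and identifies the law of $(Y_{1,z},R)$. Each compliance type is an interval of values of $R$, so the remaining claims follow. ∎

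### A.5 Proof of Proposition 3

Let $A_t(x)=E[e^{itU_1}F(Bx-V)]$. Since $B$ is bounded, the bound on $F$ in Lemma 1 makes $A_t$ entire of finite order. Its limits at $\pm\infty$ are $E[e^{itU_1}1\{\pm B>0\}]$.

For two observationally equivalent structures, (5) holds with $g$ and $\psi$ equal to the identity. Thus $A_0=\tilde A_0$ and $J_{s,t}=\tilde J_{s,t}$ on $\mathbb C$. The additivity argument in Appendix A.1 shows that $A_t$ and $\tilde A_t$ have the same zeros and multiplicities for small $t$.

At least one limit of $A_0$ is positive. For small $t$, the ratio $\tilde A_t/A_t=e^\ell$ has a finite nonzero limit at that end, so it is constant. As before, $\rho_1-\tilde\rho_1$ is constant, and after normalization $A_t=\tilde A_t$ for all $t$. The two limits identify the law of $(Y_{1,z},\operatorname{sign}B)$. Changing the signs of $V,W,B$ gives the result for $d=0$. ∎
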